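\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\var}{var}

\title{A SHORT PROOF OF THE RHEE--GLYNN THEOREM\\ ON UNBIASED ESTIMATION FOR SDE'S}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
Suppose that a square integrable path functional of a stochastic differential equation (SDE) can be approximated with root mean square error $O(h^r)$ at cost $O(1/h)$, where $r>1/2$. Rhee and Glynn showed that a randomly truncated telescoping sum then estimates its mean without bias, with finite variance, and at the square root rate. We obtain both the mean and the variance bound from a single estimate on the individual terms of the sum, so that no cross moment between levels is ever computed. A separate summation by parts gives a short proof of the known exact formula for the second moment.

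\section{INTRODUCTION}
Random truncation can turn a sequence of increasingly accurate biased estimators into one unbiased estimator; see McLeish (2011) and Rhee and Glynn (2012, 2015). This note simplifies the proof that the method works for SDEs. The theorems below are known, and our contribution is confined to their proofs.

To fix the setting, let $X$ solve
\[
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),
\]
with $B$ a standard Brownian motion. The quantity of interest is $\alpha=Ek(X)$, where $k$ is a real-valued path functional with $Ek(X)^2<\infty$. A scheme with step size $h$ produces, at cost $O(1/h)$, a path $X_h$ for which $k(X_h)$ has root mean square error $O(h^r)$. The estimator of Rhee and Glynn (2012) halves the step size an independent random number $N$ of times, and divides the $n$th correction by $P(N\ge n)$. Their main result is that this estimator is unbiased and that, if $P(N\ge n)$ is asymptotic to a positive multiple of $2^{-\gamma n}$, it has finite variance for $0<\gamma<2r$ and finite expected cost for $\gamma>1$. For $r>1/2$ it therefore attains the square root rate, as does the multi-level method of Giles (2008).

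The substance of the result is the variance bound. Rhee and Glynn (2012) show that the telescoping series converges almost surely, expand the square of the estimator into a double series, evaluate the joint truncation probabilities, and re-sum and bound the cross terms. McLeish (2011) makes a similar expansion of a conditional variance. Rhee and Glynn (2015), Vihola (2018), and Kahal\'e (2019) work under more general hypotheses. They expand the second moments of truncated estimators, and pass to the limit along a subsequence selected to be Cauchy in $L^2$. Kahal\'e's condition for square integrability is both necessary and sufficient.

For the theorem of 2012, however, the cross terms can be ignored. The $n$th term of the estimator has $L^2$ norm $O(2^{-(r-\gamma/2)n})$, so the triangle inequality already covers the whole range $\gamma<2r$. This removes the almost sure convergence argument, the double series, and the choice of a subsequence. Bounding a series term by term is of course a standard device; Douc et al.\ (2022), for instance, use Minkowski's inequality for unbiased estimators built from coupled Markov chains. Section 2 contains the complete proof. Section 3, which that proof does not use, recovers the exact second moment and the later, sharper conditions by writing the estimator as an orthogonal series.

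\section{THE BASIC ESTIMATE}
Write $Y=k(X)$ and $Y_n=k(X_{2^{-n}})$, all defined on one probability space, and let $\|V\|_q=(E|V|^q)^{1/q}$ for a random variable (rv) $V$. We assume that
\begin{enumerate}
\item[i)] $EY^2<\infty$;
\item[ii)] $\|Y_n-Y\|_2\le K2^{-rn}$ for all $n\ge0$, where $r>0$ and $K<\infty$.
\end{enumerate}
Condition ii) is the strong error hypothesis of Rhee and Glynn (2012). Condition i) is implicit in their variance bound, which contains the term $EY_0^2$. Their hypothesis on the weak error is not needed.

Let $N$ be a nonnegative integer-valued rv, independent of $(Y,Y_0,Y_1,\dots)$, such that $p_n=P(N\ge n)>0$ for every $n$. Put $\Delta_0=Y_0$ and $\Delta_n=Y_n-Y_{n-1}$ for $n\ge1$. The estimator is
\begin{equation}\label{eq:Z}
Z=\sum_{n=0}^{N}\frac{\Delta_n}{p_n}=\sum_{n=0}^{\infty}\Delta_nW_n,
\qquad\text{where}\quad W_n=\frac{I(N\ge n)}{p_n}.
\end{equation}
By ii), $\|\Delta_n\|_1\le\|\Delta_n\|_2\le C2^{-rn}$ for $n\ge1$, with $C=K(1+2^r)$. Since $\Delta_n$ and $W_n$ are independent,
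\begin{equation}\label{eq:key}
\|\Delta_nW_n\|_q=\|\Delta_n\|_q\,\|W_n\|_q\le C\,2^{-rn}\,p_n^{1/q-1}
\qquad(n\ge1,\ q=1,2).
\end{equation}

For $q=1$, the bounds in (\ref{eq:key}) are summable whatever the distribution of $N$. Fubini's theorem and $EW_n=1$ therefore give
\begin{equation}\label{eq:mean}
EZ=\sum_{n=0}^\infty E\Delta_n=\lim_{n\to\infty}EY_n=\alpha .
\end{equation}
For $q=2$, Minkowski's inequality gives
\begin{equation}\label{eq:var}
\|Z\|_2\le\|Y_0\|_2+C\sum_{n=1}^\infty 2^{-rn}p_n^{-1/2}.
\end{equation}
Suppose that $p_n\sim b2^{-\gamma n}$ with $b>0$, meaning that the ratio of the two sides tends to 1. Then the terms in (\ref{eq:var}) are $O(2^{-(r-\gamma/2)n})$, so $\var Z<\infty$ whenever $\gamma<2r$. This settles both the mean and the variance.

The cost is handled as in Rhee and Glynn (2012). Let $t_n$ be the cost of computing $Y_n$ once the coarser levels are available, with $0<t_n=O(2^n)$. One copy of $Z$ costs $T=t_0+\dots+t_N$, and
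\[
\tau=ET=\sum_{n=0}^\infty t_np_n=\sum_{n=0}^\infty O(2^{-(\gamma-1)n})
\]
is finite whenever $\gamma>1$.

For the passage from finite variance and finite expected cost to the square root rate, Rhee and Glynn cite Glynn and Whitt (1992). To be self-contained, we include the classical argument, due to Anscombe (1952) and R\'enyi (1957). Let $(Z_j,T_j)$, $j\ge1$, be independent copies of $(Z,T)$. A budget $c$ pays for $\Gamma=\max\{j\ge0:T_1+\dots+T_j\le c\}$ of them. Let $\hat\alpha(c)$ be the average of $Z_1,\dots,Z_\Gamma$, taken to be $0$ if $\Gamma=0$. Put $m=\lfloor c/\tau\rfloor$ and $U_j=\sum_{i=1}^j(Z_i-\alpha)$. By the strong law of large numbers, $\Gamma/m\to1$ almost surely as $c\to\infty$. For $\epsilon>0$ and $0<\delta<1$, Kolmogorov's maximal inequality on each side of $m$ yields
\[
P\bigl(|U_\Gamma-U_m|>\epsilon\sqrt m\bigr)\le P\bigl(|\Gamma-m|>\delta m\bigr)+2\delta\epsilon^{-2}\var Z .
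\]
Letting $c\to\infty$ and then $\delta\to0$ shows that $(U_\Gamma-U_m)/\sqrt m\to0$ in probability. Since $\sqrt{cm}/\Gamma\to\sqrt\tau$, the central limit theorem for $U_m$ gives
\begin{equation}\label{eq:clt}
\sqrt c\,\bigl(\hat\alpha(c)-\alpha\bigr)\Rightarrow\sqrt{\tau\var Z}\;G
\qquad\text{as }c\to\infty,
\end{equation}
where $G$ is standard normal and $\Rightarrow$ denotes convergence in distribution. We have proved the following.

\begin{theorem}[Rhee and Glynn 2012]
Assume i) and ii), and let $N$ be independent of $(Y,Y_0,Y_1,\dots)$ with every $p_n>0$. Then $Z$ is integrable and $EZ=\alpha$. If $p_n\sim b2^{-\gamma n}$ with $b>0$ and $0<\gamma<2r$, then $\var Z<\infty$. If moreover $\gamma>1$ and $0<t_n=O(2^n)$, then $ET<\infty$ and the square root rate (\ref{eq:clt}) holds. For every $r>1/2$, the choice $p_n=2^{-(r+1/2)n}$ meets all the requirements on the distribution of $N$.
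\end{theorem}

Note that (\ref{eq:mean}) needs only $E|Y|<\infty$ in place of i). Also, the joint distribution of two different $\Delta_n$ was never used. The proof therefore applies unchanged when each $\Delta_n$ is generated from its own Brownian path, as in the independent sum estimator of Rhee and Glynn (2015).

\section{AN EXACT SECOND MOMENT COMPUTATION}
The expansions described in Section 1 also yield the value of $EZ^2$, and they cover some distributions of $N$ with non-geometric tails for which the series in (\ref{eq:var}) diverges. These refinements have a short proof as well. In this section we replace i) and ii) by the weaker assumption that $Y$ and the $Y_n$ are square integrable and that $R_n=Y-Y_n\to0$ in $L^2$. The rv's $N$, $W_n$ and $Z$ are as in (\ref{eq:Z}), with no condition on the rate at which $p_n$ decays.

Set $R_{-1}=Y$ and $D_n=W_{n+1}-W_n$. We have $\Delta_n=R_{n-1}-R_n$, $W_0=1$, and $W_n=0$ for $n>N$. Summing (\ref{eq:Z}) by parts thus gives
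\begin{equation}\label{eq:abel}
Z=Y+\sum_{n=0}^\infty R_nD_n ,
\end{equation}
a sum with finitely many nonzero terms at each sample point.

For $m\le n$, the quantity $E(W_mW_n)=1/p_m$ does not depend on $n$. (This reflects the familiar fact that $(W_n)$ is a martingale.) Hence $D_n$ is orthogonal to $W_0,\dots,W_n$, and so to $1,D_0,\dots,D_{n-1}$. Its second moment is
\[
w_n=ED_n^2=E(W_{n+1}D_n)=\frac1{p_{n+1}}-\frac1{p_n}.
\]
Because the $D_n$ are functions of $N$, independence shows that the terms $Y,R_0D_0,R_1D_1,\dots$ of (\ref{eq:abel}) are also orthogonal, with $E(R_nD_n)=0$ and $\|R_nD_n\|_2^2=w_nER_n^2$. If $\sum_n w_nER_n^2<\infty$, this orthogonal series converges in $L^2$, necessarily to its pointwise sum $Z$. Then $EZ=\alpha$ and, by Pythagoras' theorem,
\begin{equation}\label{eq:exact}
EZ^2=EY^2+\sum_{n=0}^\infty\Bigl(\frac1{p_{n+1}}-\frac1{p_n}\Bigr)E(Y-Y_n)^2 .
\end{equation}

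For the converse we follow Kahal\'e (2019). Suppose that $EZ^2<\infty$, and put $S_m=\sum_{n=0}^m\Delta_n/p_n$, so that $Z=S_N$. For every $m$,
\[
EZ^2\ge\sum_{j\ge m}P(N=j)\,ES_j^2\ge p_m\inf_{j\ge m}ES_j^2\ge\inf_{j\ge m}p_jES_j^2 ,
\]
and hence $\liminf_m p_mES_m^2\le EZ^2$. Now apply (\ref{eq:exact}) to the sequence $(Y_{\min(n,m)}:n\ge0)$, whose limit is $Y_m$ and for which the series is a finite sum. This gives
\[
\sum_{n<m}w_nE(Y_m-Y_n)^2\le ES_{\min(N,m)}^2\le EZ^2+p_mES_m^2 .
\]
Letting $m\to\infty$, Fatou's lemma yields $\sum_nw_nER_n^2\le2EZ^2<\infty$. We have proved the following.

\begin{theorem}[Kahal\'e 2019, Theorem 2.1]
Let $Y$ and the $Y_n$ be square integrable with $Y_n\to Y$ in $L^2$, and let $N$ be independent of $(Y,Y_0,Y_1,\dots)$ with every $p_n>0$. Then (\ref{eq:exact}) holds in $[0,\infty]$. When its two sides are finite, $EZ=\alpha$.
\end{theorem}

Since $w_n\le1/p_{n+1}$, the series in (\ref{eq:exact}) converges under the condition $\sum_nER_{n-1}^2/p_n<\infty$ of Rhee and Glynn (2015). Under ii), that condition holds whenever $\sum_n2^{-2rn}/p_n<\infty$. It also permits us to regroup (\ref{eq:exact}) as
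\[
EZ^2=\sum_{n=0}^\infty\frac{ER_{n-1}^2-ER_n^2}{p_n}
=\sum_{n=0}^\infty\frac{E\Delta_n^2+2E\bigl(\Delta_n(Y-Y_n)\bigr)}{p_n},
\]
which is the expression found by Rhee and Glynn (2012).

Finally, (\ref{eq:exact}) confirms that the triangle inequality loses nothing in the range of exponents. If $p_n\sim b2^{-\gamma n}$ with $b,\gamma>0$, then $w_n\sim b^{-1}(2^\gamma-1)2^{\gamma n}$. So when $\|Y_n-Y\|_2$ is of exact order $2^{-rn}$, the variance is infinite for every $\gamma\ge2r$, and (\ref{eq:var}) covers precisely the exponents for which it is finite.

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Anscombe, F. J. 1952. Large-sample theory of sequential estimation. {\it Proceedings of the Cambridge Philosophical Society} 48:600--607.
\item Douc, R., P. E. Jacob, A. Lee, and D. Vats. 2022. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.
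\item Giles, M. B. 2008. Multilevel Monte Carlo path simulation. {\it Operations Research} 56(3):607--617.
\item Glynn, P. W. and W. Whitt. 1992. The asymptotic efficiency of simulation estimators. {\it Operations Research} 40(3):505--520.
\item Kahal\'e, N. 2019. Optimal unbiased estimators via convex hulls. arXiv:1909.02876.
\item McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. {\it Monte Carlo Methods and Applications} 17(4):301--315.
\item R\'enyi, A. 1957. On the asymptotic distribution of the sum of a random number of independent random variables. {\it Acta Mathematica Academiae Scientiarum Hungaricae} 8:193--199.
\item Rhee, C. and P. W. Glynn. 2012. A new approach to unbiased estimation for SDE's. In {\it Proceedings of the 2012 Winter Simulation Conference}. arXiv:1207.2452.
\item Rhee, C. and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. {\it Operations Research} 63(5):1026--1043.
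\item Vihola, M. 2018. Unbiased estimators and multilevel Monte Carlo. {\it Operations Research} 66(2):448--462.
\end{list}

\end{document}
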